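# Relative Frequencies of Generalized Simulated Annealing on Infinite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hannig, Chong, and Kulkarni used heights of paths to decide when simulated annealing on a finite graph spends asymptotically all of its time at the global minimizer, and how often it visits the other vertices. We show that their height criteria fail on infinite graphs, and we replace them by capacity tests valid on any connected countable graph. We assume that the minimizer is unique, that its cost is separated from all other costs, and that the chain satisfies regularity conditions. These conditions hold for uniformly lazy reversible chains with power-law transition probabilities. No growth condition is placed on the cost or the graph, and the Gibbs measures may be infinite.

The time-averaged cost tends to the minimum with positive probability if and only if one series of capacities converges. It then does so almost surely on the event that the minimizer is visited infinitely often. For bounded costs, the same test applies to the relative frequency of the minimizer. When the series converges, we find on that event the upper polynomial exponent of the relative frequency of every set of nonoptimal vertices. We also find the exact asymptotic frequency of each vertex whose effective resistance from the minimizer grows slowly enough.

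*Key words:* simulated annealing; relative frequency; infinite graph; capacity; Wiener test

## 1. Introduction

Simulated annealing, proposed by Kirkpatrick et al. [14], minimizes a cost function on a graph by running a Markov chain whose uphill moves become rarer with time. For finite graphs, Hajek [11] identified the cooling schedules under which the chain converges in probability to the global minimizers.

Hannig, Chong, and Kulkarni [12] gave a sample path counterpart. In their model, the graph is finite and the probability of crossing an edge $uv$ at time $n$ is asymptotic to $g_c(u,v)n^{-g_r(u,v)}$. Suppose that the cost $f$ has a unique minimizer $z$, with $f(z)=0$. Give the edge $uv$ the *height* $f(u)+g_r(u,v)$, and give a path the largest height of its edges. Let $h(u,v)$ be the infimum of the heights of paths from $u$ to $v$. The process is *weakly reversible* if $h$ is symmetric, and *height normalized* if $h(v,z)-f(v)\le1$ for all $v\ne z$. For weakly reversible processes they prove two statements.

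- The relative frequency of $z$ tends to 1 a.s. from every starting point if and only if the process is height normalized [12, Theorems 2.1 and 2.1\*].
- In that case, the relative frequency of $v$ is of order $n^{-f(v)}$ if $h(z,v)<1$, and is $n^{-f(v)+o(1)}$ if $h(z,v)=1$. If $h(z,v)>1$, then $v$ is visited finitely often [12, Theorems 2.2 and 2.2\*].

Occupation times of annealing chains were also studied by Gantert [10], Chow and Hsieh [4], and Miclo [17]. Dietz and Sethuraman [6] and Bouguet and Cloez [3] treat finite chains with one dominant freezing rate. Recently Benaïm, Bravo, and Faure [2] proved a strong law with $L^1$ rates for finite nonreversible chains, under a bound on the energy barrier.

On unbounded spaces, the closest results known to us concern convergence in probability for costs that tend to infinity. Fournier and Tardif [8] show that annealing in $\mathbb R^d$ localizes to a compact set when some Gibbs measure is finite. Fournier, Monmarché, and Tardif [7] treat slowly growing costs, for which an overly slow logarithmic schedule can fail.

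In this paper we extend the two statements above to countable graphs, including landscapes on which the chain does not localize. Heights are then not enough. A very large region can hold the chain although no high barrier surrounds it. Also, many high passes used in parallel can let the chain through although no single one would. Section 3.1 shows that both effects occur.

Capacities account for both effects. Under the regularity conditions of §2, and for a unique minimizer whose cost is separated from all others, we obtain three results.

1. A series test of Wiener type is necessary and sufficient for the average cost to converge to the minimum with positive probability. For bounded costs, it is also the test for the relative frequency of $z$.
2. When the test holds and $z$ is visited infinitely often, a second series gives the upper exponent of the relative frequency of any set of nonoptimal vertices.
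3. In the same situation, effective resistance replaces height in the rates for single vertices.

The proofs combine $\ell^2$ estimates, a tool used for annealing by Holley and Stroock [13], with killing. For walks whose reversing measures increase in time, those measures control the law of the walk; see Dembo, Huang, and Zheng [5]. In annealing the measures decrease, and decreasing environments can behave quite differently; see Amir et al. [1], and the recent work on recurrence by Li and Park [15] and Moumeni [18]. We compensate for the decrease by killing the chain, and we bound the killed mass from both sides by capacities.

Section 2 contains the model and the main theorems, and §3 applies them to three families of chains. The main theorems are proved in §4. Section 5 discusses their limitations.

**Notation and terminology.** The *relative frequency* of a set $A$ is
$$\mathcal F_n(A)=\frac1n\sum_{k=1}^n 1_A(X_k),$$
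and $\mathcal F_n(v)=\mathcal F_n(\{v\})$. We write $x_n\sim y_n$ if $x_n/y_n\to1$, and $x_n\asymp y_n$ if the ratio stays between two positive constants. The transition matrices are $P_n(u,v)=\mathbb P(X_{n+1}=v\mid X_n=u)$. The law of the chain started from $x$ at time $s$ is $\mathbb P_{s,x}$, while $\mathbb P$ refers to an arbitrary initial condition. For a measure $\mu$, we put $\mu(g)=\sum_v\mu(v)g(v)$.

**Killing.** We think of $X_k$ as the position of a particle that may be declared dead by auxiliary coin tosses. The tosses do not affect the path. The following observation is the starting point of the method.

**Lemma 1.1.** *Let $\lambda_k$ be a positive invariant measure of $P_k$ for each $k\ge s$, with $\lambda_s(x)=1$. Start from $x$ at time $s$. Kill a particle arriving at $y$ at time $k+1$ with probability $[1-\lambda_{k+1}(y)/\lambda_k(y)]_+$. Then the probability of being alive at $y$ at time $k$ is at most $\lambda_k(y)$. The probability of being killed at $y$ at time $k+1$ is at most $[\lambda_k(y)-\lambda_{k+1}(y)]_+$.*

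*Proof.* The first bound holds at time $s$. If it holds at time $k$, then the mass arriving at $y$ is at most $(\lambda_kP_k)(y)=\lambda_k(y)$. Multiplying by the probabilities of survival and of death gives both bounds at time $k+1$. □

## 2. Generalized simulated annealing on a countable graph

Let $V$ be the vertex set of a strongly connected directed graph, finite or countably infinite. It need not be locally finite. For $u\ne v$, assume that $P_n(u,v)>0$ exactly when $uv$ is an edge. Fix $z\in V$, put $V'=V\setminus\{z\}$, and let the cost satisfy
$$f(z)=0,\qquad \inf_{v\in V'}f(v)>0.$$

Given a positive invariant measure $\pi_n$ of $P_n$, define for finitely supported $g,g'$
$$D_n(g,g')=\pi_n\big((g-P_ng)\,g'\big),\qquad D_n(g)=D_n(g,g)=\frac12\sum_{u,v}\pi_n(u)P_n(u,v)\big(g(u)-g(v)\big)^2 .$$

**Definition 2.1.** The process is *regular* if there are positive invariant measures $\pi_n$, with $\pi_n(z)=1$ and $\pi_n(v)\sim m(v)n^{-f(v)}$ for some $m(v)>0$, and constants $K\ge2$, $\delta>0$, $n_0$, such that for all $k\ge n\ge n_0$:

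- **(A1)** The function $\kappa_n=\log(\pi_n/\pi_{n+1})$ satisfies $f/(Kn)\le\kappa_n\le Kf/n$.
- **(A2)** $D_k(g)\le K(n/k)^\delta D_n(g)$ for all $g$.
- **(A3)** $D_n(g,g')^2\le KD_n(g)D_n(g')$ for all $g,g'$, and $P_n(v,v)\ge1/K$ for all $v$.

The measures $\pi_n$ may have infinite mass. Conditions (A1) and (A2) express logarithmic cooling. The first part of (A3) is the usual sector condition, which is automatic for reversible chains. Series in $n$ start at $n_0$.

**Definition 2.2.** For a bounded function $a\ge0$ on $V$, or a constant $a\ge0$, the *capacity* is
$$\operatorname{Cap}_n(a)=\inf\Big\{D_n(g)+\sum_{v\in V'}\pi_n(v)a(v)g(v)^2:\ g(z)=1\Big\}.$$
The *resistance* from $z$ to $v\in V'$ is
$$R_n(v)=\sup\big\{1/D_n(g):\ g(z)-g(v)=1\big\}.$$
In both formulas $g$ is finitely supported.

Our criterion is
$$\sum_n\operatorname{Cap}_n(1/n)<\infty. \tag{W}$$
To interpret it, take $g=1_B$ for a finite set $B\ni z$. Then $D_n(g)$ is the equilibrium flow out of $B$, and the second term is $\pi_n(B\setminus\{z\})/n$. Thus (W) asks for neighborhoods of $z$, with soft boundaries allowed, that leak little and carry little nonoptimal mass.

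Let $\Omega$ be the event that $z$ is visited infinitely often. By the Markov property, $\Omega$ has probability one for every initial condition if and only if
$$z\text{ is reached a.s. from every starting vertex and time.} \tag{H}$$

**Theorem 2.1.** *Let the process be regular.*

*(i) If (W) holds, then $\mathbb P(\Omega)>0$ and $\mathbb P_{s,z}(\Omega)\to1$ as $s\to\infty$. Almost surely on $\Omega$,*
$$\frac1n\sum_{k=1}^nf(X_k)\to0\qquad\text{and}\qquad \mathcal F_n(z)\to1 .$$

*(ii) If (W) fails, then $\limsup_n\frac1n\sum_{k\le n}f(X_k)>0$ a.s. If in addition $f$ is bounded, then $\liminf_n\mathcal F_n(z)<1$ a.s.*

*In particular, the average cost tends to zero a.s. for every initial condition if and only if (W) and (H) hold. For bounded $f$, the same is true of the convergence $\mathcal F_n(z)\to1$.*

We turn to rates. Call a sequence of functions $a_n:V\to[0,1]$ *admissible* if $a_n(z)=0$ and $a_{n+1}\le a_n$.

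**Theorem 2.2.** *Let the process be regular and satisfy (W). For each admissible sequence, almost surely on $\Omega$,*
$$\sum_na_n(X_n)<\infty\quad\Longleftrightarrow\quad\sum_n\operatorname{Cap}_n(a_n)<\infty. \tag{1}$$
*Consequently, for each $A\subseteq V'$, almost surely on $\Omega$,*
$$\limsup_{n\to\infty}\frac{\log(\mathcal F_n(A)+1/n)}{\log n}=-1+\inf\Big\{\gamma\ge0:\sum_n\operatorname{Cap}_n(n^{-\gamma}1_A)<\infty\Big\}. \tag{2}$$

**Theorem 2.3.** *Let the process be regular and satisfy (W), and let $v\in V'$. The following hold almost surely on $\Omega$.*

*(i) If $\sum_nR_n(v)/n^2<\infty$, then $f(v)<1$ and*
$$\mathcal F_n(v)\sim\frac{m(v)}{1-f(v)}\,n^{-f(v)}.$$

*(ii) If $R_n(v)=O(n)$, there is a constant $B$ such that eventually*
$$(\log n)^{-B}\le n^{f(v)}\mathcal F_n(v)\le(\log n)^B.$$

*(iii) The vertex $v$ is visited finitely often if and only if $\sum_n1/R_n(v)<\infty$.*

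**Remark 2.1.** When $R_n(v)\asymp n^{h(z,v)}$, the three parts cover the three cases of [12, Theorem 2.2]. The first supplies the leading constant, and the second replaces $n^{o(1)}$ by a power of $\log n$.

## 3. Applications

### 3.1. Reversible annealing with a bounded cost

We call the process a *lazy reversible annealing chain* if the following hold. On each edge, $P_n(u,v)=g_c(u,v)n^{-g_r(u,v)}$ with $g_r\ge0$, and $\sup_u\sum_vg_c(u,v)<1$. Moreover, for some positive $m$ with $m(z)=1$,
$$m(u)g_c(u,v)=m(v)g_c(v,u),\qquad f(u)+g_r(u,v)=f(v)+g_r(v,u)=:h(uv).$$
This includes the Metropolis algorithm for a cost $l$, with a uniformly lazy reversible proposal and temperature $d/\log n$, where $f=(l-\min l)/d$.

Such a chain is regular, whether or not $f$ is bounded. Indeed, $\pi_n=mn^{-f}$, $\kappa_n=f\log(1+1/n)$, and
$$D_n(g)=\sum_{\{u,v\}}m(u)g_c(u,v)\,n^{-h(uv)}\big(g(u)-g(v)\big)^2 .$$
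The form is symmetric, and every edge has $h(uv)\ge\inf_{V'}f$.

**Theorem 3.1.** *Let $V=\mathbb Z$, $z=0$, and $0<a\le b$. Let $f=a$ on the nonzero even integers and $f=b$ on the odd integers, and let*
$$P_n(x,x\pm1)=\tfrac14n^{-[f(x\pm1)-f(x)]_+}.$$
*Then $\mathcal F_n(0)\to1$ a.s. for every initial condition if and only if*
$$b-a\le1<a+b.$$
*If $a+b\le1$, this convergence has probability zero. If $b<1<a+b$, then a.s. $\mathcal F_n(v)\sim n^{-f(v)}/(1-f(v))$ for all $v\ne0$, whereas*
$$\limsup_n\frac{\log\mathcal F_n(V')}{\log n}=1-a-b>-a .$$

*Proof.* Every edge has conductance $n^{-b}/4$. We claim that, uniformly in $0<\lambda\le1$,
$$\operatorname{Cap}_n(\lambda)\asymp\min\big\{n^{-b},\ \sqrt\lambda\,n^{-(a+b)/2}\big\}. \tag{3}$$
For the upper bound, use $g=1_{\{0\}}$ if $\lambda>n^{a-b}$. Otherwise use $g(x)=[1-|x|/L]_+$ with $L=\lceil(n^{a-b}/\lambda)^{1/2}\rceil$.

For the lower bound, let $L$ be the first positive integer with $g(L)<1/2$. Then $D_n(g)\ge n^{-b}/(16L)$, which suffices if $L\le2$. If $L\ge3$, there are at least $L/4$ even sites in $(0,L)$. They contribute at least $\lambda Ln^{-a}/16$, and the inequality of arithmetic and geometric means gives (3).

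Thus $\sum_n\operatorname{Cap}_n(n^{-\gamma})$ converges exactly when $b>1$ or $\gamma>2-a-b$. In particular, (W) is equivalent to $a+b>1$.

Before the chain reaches 0, its successive jumps form a simple symmetric random walk. If $b-a\le1$, all holding times at nonzero sites are finite, so (H) holds. If $b-a>1$, the chain stays at 2 forever with positive probability. Finally, $R_n(v)\le4|v|n^b$ by Cauchy–Schwarz. Now apply Theorems 2.1–2.3. □

Here height normalization is just the condition $b-a\le1$, so it is not sufficient for convergence. If the unscaled costs are $0<l_1\le l_2$ and the temperature is $d/\log n$, the successful cooling constants form the interval
$$l_2-l_1\le d<l_1+l_2 .$$
An upper limit on the cooling constant also appears in [7]. In the present example, the failure above that limit occurs even though the minimizer is visited infinitely often.

The height criterion for single vertices fails too. Take the ladder $\{0,1,\dots\}\times\{1,2\}$, with $z$ attached to $(0,1)$. Let $f=3/5$ on $V'$ and $g_c=1/4$. Give the rungs height $6/5$ and all other edges height $3/5$. A tent function of width $\sqrt n$ in the first coordinate gives $\operatorname{Cap}_n(1/n)=O(n^{-11/10})$, so (W) holds.

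Let $v=(0,2)$. Split $g(z)-g(v)$, along the path through a given rung, into the increment across that rung and the remaining increments. Applying Cauchy–Schwarz and averaging over the first $L$ rungs gives
$$R_n(v)\le C\big(Ln^{3/5}+n^{6/5}/L\big).$$
Hence $R_n(v)=O(n^{9/10})$. Therefore $\mathcal F_n(v)\sim\frac52n^{-3/5}$ a.s. on $\Omega$, although $h(z,v)=6/5>1$.

### 3.2. Confining costs

For a confining cost, the height criteria remain valid. The entropy and localization steps below are discrete versions of the argument of Fournier and Tardif [8].

**Theorem 3.2.** *Consider a lazy reversible annealing chain. Suppose that every set $\{f\le L\}$ is finite and that $\sum_vm(v)e^{-\beta f(v)}<\infty$ for some $\beta>0$. Then (W) holds, $R_n(v)\asymp n^{h(z,v)}$ for each $v\in V'$, and (H) is equivalent to height normalization.*

*Proof.* The indicator of $\{f\le2\}$ gives $\operatorname{Cap}_n(1/n)=O(n^{-2}+n^{-1-\inf_{V'}f})$, which proves (W).

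Paths of bounded height lie in a finite set, so the infimum defining $h$ is attained. An optimal path gives $R_n(v)=O(n^{h(z,v)})$. For the reverse bound, test with the indicator of the finite set reachable from $z$ by edges of height less than $h(z,v)$.

Next, let $B\ni x$ be finite, and suppose that all edges leaving $B$ have height at least $L>f(x)+1$. Apply Lemma 1.1 with $\lambda_k=\pi_k/\pi_k(x)$. A path that leaves $B$ is either killed in $B$ or takes a step out of $B$ while alive. Hence
$$\mathbb P_{s,x}(X\text{ leaves }B)\le\sum_{y\in B:\,f(y)>f(x)}\lambda_s(y)+\frac{m(B)}{m(x)}\sum_{k\ge s}k^{f(x)-L}\longrightarrow0\qquad(s\to\infty). \tag{4}$$
If $h(x,z)>f(x)+1$, apply (4) to the set reachable from $x$ by edges of height less than $h(x,z)$. This shows that (H) fails.

Now assume height normalization. By the Markov property, it suffices to prove $\mathbb P(\Omega)=1$ for a start from a fixed vertex at a time $s$ with $\log s>\beta$. Put $e_n=\mathbb Ef(X_n)$. This is finite, since the expected increase in one step is at most $\sup_{t>0}tn^{-t}$. Let $H_n\ge0$ be the relative entropy of the law of $X_n$ with respect to the normalization of $me^{-\beta f}$. The matrix $P_n$ does not increase relative entropy with respect to the normalization of $\pi_n$, so
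$$H_{n+1}+(\log n-\beta)e_{n+1}\le H_n+(\log n-\beta)e_n .$$
Thus $e_n+H_n/(\log n-\beta)$ is nonincreasing, and $e_n$ is bounded. By Fatou's lemma, a.s. some vertex is visited infinitely often.

Fix $x\ne z$. Let $B$ be the finite set reachable from $z$ by edges of height at most $\max\{h(x,z),f(x)+2\}$. By (4) and the strong Markov property, almost every path visiting $x$ infinitely often eventually stays in $B$. While it stays in $B$, the chain can be coupled to agree with the chain whose moves out of $B$ are suppressed. The latter is finite, weakly reversible, and height normalized. It visits $z$ infinitely often by [12, Theorem 2.1\*], quoted in §1. □

### 3.3. Finite graphs without weak reversibility

We include the finite case for comparison with [12]. Limit theorems for occupation times in this setting go back to [4, 17].

Let $V$ be finite, with holding probabilities bounded below. On edges, let
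$$P_n(u,v)=g_c(u,v)n^{-g_r(u,v)}e^{\varepsilon_n(u,v)},\qquad \varepsilon_n\to0,\qquad \varepsilon_{n+1}-\varepsilon_n=o(1/n).$$
Let $U(v)$ be the least total $g_r$-weight of a spanning tree directed toward $v$.

**Theorem 3.3.** *In this setting, suppose that $U$ has a unique minimizer $z$, and put $f=U-U(z)$. Then the process is regular, (W) holds, and $R_n(v)\asymp n^{h(z,v)}$. If the process is weakly reversible for a cost $\tilde f$, then $f-\tilde f$ is constant.*

*Proof.* Let $S_n(v)$ be the sum, over spanning trees directed toward $v$, of the products of their transition probabilities. The Markov chain tree theorem [9] states that $\pi_n(v)=S_n(v)/S_n(z)$ is invariant. The trees of least weight dominate. Hence $n^{U(v)}S_n(v)$ has a positive limit and
$$\log\big(S_n(v)/S_{n+1}(v)\big)=(U(v)+o(1))/n.$$
This gives the asymptotics of $\pi_n$ and (A1).

The flow $\pi_n(u)P_n(u,v)\asymp n^{-f(u)-g_r(u,v)}$ is balanced across every cut. So the least height of an edge leaving a nonempty proper subset equals the least height of an edge entering it. Applied to $\{z\}$, this shows that all heights are positive, which gives (A2).

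The sector condition follows from the standard cycle argument; see Mathieu [16]. The flow is a positive combination of flows around simple cycles. A cycle $x_1,\dots,x_\ell,x_{\ell+1}=x_1$ contributes to $D_n(g,g')$ a multiple of
$$\sum_i\big(g(x_i)-g(x_{i+1})\big)\big(g'(x_i)-g'(x_1)\big).$$
Cauchy–Schwarz then gives $|D_n(g,g')|\le2|V|\sqrt{D_n(g)D_n(g')}$.

The function $g\equiv1$ proves (W). The resistance is estimated as in Theorem 3.2, since $D_n(1_B)$ is the flow out of $B$.

Finally, weak reversibility implies the same equality of least heights across cuts for the heights defined by $\tilde f$. If $f-\tilde f$ were not constant, the two equalities would contradict each other on the set where $f-\tilde f$ is largest. □

## 4. Proofs

Throughout this section the process is regular, and all times are at least $n_0$. Decreasing $\delta$, we may assume that $\delta\le1$ and $\kappa_n\ge\delta/n$ on $V'$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $K$ and $\delta$.

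Write $\pi_n'$ for the restriction of $\pi_n$ to $V'$, and $\|\cdot\|_n$ for the norm of $\ell^2(\pi_n)$. The adjoint $P_n^*$ is a stochastic matrix and a contraction of $\ell^2(\pi_n)$. The form $D_n$ is bounded on that space. By density, (A3) and Definition 2.2 therefore extend to functions in $\ell^2(\pi_n)$.

For $k\ge n$ we have $\pi_k'\le(n/k)^\delta\pi_n'$. Together with (A2), this gives
$$\operatorname{Cap}_k(a)\le K(n/k)^\delta\operatorname{Cap}_n(a),\qquad R_n(v)\le KR_k(v). \tag{5}$$
The capacity is nondecreasing in $a$, and
$$\operatorname{Cap}_n(\theta a)\le\theta\operatorname{Cap}_n(a)\quad(\theta\ge1),\qquad \operatorname{Cap}_n(a+a')\le\operatorname{Cap}_n(a)+\operatorname{Cap}_n(a'). \tag{6}$$
For the last inequality, truncate two test functions to $[0,1]$ and take their minimum.

If $a_n$ is nonincreasing, then $\operatorname{Cap}_k(a_k)\le K\operatorname{Cap}_n(a_n)$ for $k\ge n$. Hence
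$$\sum_n\operatorname{Cap}_n(a_n)<\infty\quad\Longleftrightarrow\quad\sum_j2^j\operatorname{Cap}_{2^j}(a_{2^j})<\infty. \tag{7}$$
Put
$$\Psi_n(L)=L\operatorname{Cap}_n(1/L)=\inf_{g(z)=1}\{LD_n(g)+\pi_n'(g^2)\},\qquad\psi(n)=\Psi_n(n).$$
Then $\Psi_n$ is nondecreasing, $\Psi_n(\theta L)\le\theta\Psi_n(L)$ for $\theta\ge1$, and $\psi(k)\le2K\psi(n)$ for $n\le k\le2n$. By (7), condition (W) says that $\sum_j\psi(2^j)<\infty$.

Let $\theta\ge1$, let $(a_k)$ be admissible, and put
$$\omega_k=\theta\kappa_k+a_{k+1}.$$
The particle survives the step from time $k$ to $k+1$ with probability $e^{-\omega_k(X_{k+1})}$. The case $\theta=1$, $a_k=0$ is that of Lemma 1.1 with $\lambda_k=\pi_k$, and we call it *basic killing*. Define
$$T_k\rho=e^{\kappa_k-\omega_k}P_k^*\rho,\qquad\nu_k=\pi_k(1-e^{-\omega_k}).$$
Then, pointwise,
$$\pi_{k+1}\,T_k\rho=(\pi_k-\nu_k)\,P_k^*\rho. \tag{8}$$
So if the living mass at time $k$ has density $\rho$ with respect to $\pi_k$, then at time $k+1$ it has density $T_k\rho$ with respect to $\pi_{k+1}$. Note that $0\le\rho\le1$ implies $0\le T_k\rho\le1$.

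**Lemma 4.1.** *For $\rho\in\ell^2(\pi_k)$,*
$$D_k(\rho)+\nu_k(\rho^2)+\nu_k\big((P_k^*\rho)^2\big)\le C\big(\|\rho\|_k^2-\|T_k\rho\|_{k+1}^2\big).$$

*Proof.* By (A3), $P_k^*=K^{-1}I+(1-K^{-1})Q$, where $Q$ is stochastic and preserves $\pi_k$. Expanding the square and using $\|Q\rho\|_k\le\|\rho\|_k$ gives
$$\|P_k^*\rho\|_k^2\le\|\rho\|_k^2-\frac2KD_k(\rho). \tag{9}$$
By (8) and $|T_k\rho|\le|P_k^*\rho|$,
$$\|T_k\rho\|_{k+1}^2\le\|P_k^*\rho\|_k^2-\nu_k\big((P_k^*\rho)^2\big).$$
These two inequalities bound the first and third terms. Contractivity also gives $\|\rho-P_k^*\rho\|_k^2\le2D_k(\rho)$. Since $\nu_k\le\pi_k$, it follows that $\nu_k(\rho^2)\le2\nu_k((P_k^*\rho)^2)+4D_k(\rho)$. □

For a particle started from $z$ at time $s$, let $\rho_k$ be the density of the living mass. Thus $\rho_s=1_{\{z\}}$ and $\rho_{k+1}=T_k\rho_k$. The number $p_k=\rho_k(z)$ is the probability of being alive at $z$ at time $k$. The next two lemmas bound $1-p_t$ from below and from above.

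**Lemma 4.2.** *For $t>s$,*
$$\sum_{k=s}^{t-1}D_k(\rho_k)\le C(1-p_t),\qquad\sum_{k=s}^{t-1}p_k^2\operatorname{Cap}_k(1-e^{-\omega_k})\le C(1-p_t).$$

*Proof.* Sum Lemma 4.1 over $k$. The right side telescopes, and
$$1-\|\rho_t\|_t^2\le1-p_t^2\le2(1-p_t).$$
Moreover, $D_k(\rho_k)+\nu_k(\rho_k^2)\ge p_k^2\operatorname{Cap}_k(1-e^{-\omega_k})$ by the definition of capacity. □

For $r<t$, let $q(r,t)$ be the $\mathbb P_{r,z}$-probability that there is no time in $(r,t]$ at which the particle is alive at $z$. Put
$$M(s,t)=\sum_{r=s}^{t-1}q(r,t).$$

**Lemma 4.3.** *For $t>s$,*
$$1-p_t\le M(s,t)\le C(t-s)\operatorname{Cap}_s\Big(a_s+\frac\theta{t-s}\Big).$$
*In particular, if $a_k\equiv0$, then $M(s,t)\le C\theta\,\Psi_s((t-s)/\theta)$. For basic killing and $t\le2s$, we have $M(s,t)\le C\psi(s)$.*

*Proof.* The first inequality follows by considering the last time before $t$ at which the particle is alive at $z$.

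For the second, launch a new particle from $z$ at each time $r\ge s$. Withdraw it when it is killed or returns to $z$. Let $\pi_k\sigma_k$ be the expected distribution of the particles present at time $k$, including the new one. Then
$$\sigma_s=1_{\{z\}},\qquad\sigma_{k+1}=T_k\sigma_k+J_k1_{\{z\}},\qquad J_k=1-T_k\sigma_k(z).$$
We have $0\le\sigma_k\le1$ and $\pi_k(\sigma_k)\le k-s+1$, so $\sigma_k\in\ell^2(\pi_k)$. The expected number of particles returning at time $k+1$ is $T_k\sigma_k(z)$. Therefore $M:=M(s,t)=\sum_kJ_k$, where all sums in this proof run over $s\le k<t$.

Since $\|\sigma_{k+1}\|_{k+1}^2\le\|T_k\sigma_k\|_{k+1}^2+2J_k$, we have
$$\sum_k\big(\|\sigma_k\|_k^2-\|T_k\sigma_k\|_{k+1}^2\big)\le2M-\pi_t'(\sigma_t^2).$$
Lemma 4.1 now gives
$$\sum_k\Big[D_k(\sigma_k)+\nu_k\big((P_k^*\sigma_k)^2\big)\Big]+\pi_t'(\sigma_t^2)\le CM. \tag{10}$$

Let $g$ be finitely supported with $g(z)=1$. By (8),
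$$\pi_k(g\sigma_k)-\pi_{k+1}(g\sigma_{k+1})=D_k(g,\sigma_k)+\nu_k(gP_k^*\sigma_k)-J_k.$$
Summing over $k$ yields
$$M=\sum_k\big[D_k(g,\sigma_k)+\nu_k(gP_k^*\sigma_k)\big]+\pi_t'(g\sigma_t).$$
Apply (A3), Cauchy–Schwarz, and (10). As $M$ is finite, we obtain
$$M\le C\Big(\sum_k\big[D_k(g)+\nu_k(g^2)\big]+\pi_t'(g^2)\Big).$$
Here $D_k\le KD_s$. Also $\nu_k\le\theta(\pi_k-\pi_{k+1})+\pi_sa_s$, because $1-x^\theta\le\theta(1-x)$ on $[0,1]$. Hence
$$M\le C\Big((t-s)\big[D_s(g)+\pi_s'(a_sg^2)\big]+\theta\pi_s'(g^2)\Big).$$
Take the infimum over $g$. □

When $X_r=z$, let $\tau_r=\inf\{k>r:X_k=z\}$. The *excursion* starting at $r$ is the path up to time $\tau_r$, and its *weight* is
$$\Gamma_r=\sum_{r\le k<\tau_r}\omega_k(X_{k+1}).$$
Since $\omega_k\ge\delta/k$ on $V'$, the weight is infinite exactly when $\tau_r=\infty$. The probability of returning alive is $\mathbb E_{r,z}[e^{-\Gamma_r}]$, so
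$$\mathbb E_{r,z}[1-e^{-\Gamma_r}]\le q(r,t)\qquad(t>r). \tag{11}$$

**Lemma 4.4.** *Assume (W), and let $(a_n)$ be admissible with $\sum_n\operatorname{Cap}_n(a_n)<\infty$. Then $\mathbb P_{s,z}(\Omega)\to1$, and a.s. on $\Omega$,*
$$\sum_n\big[f(X_n)/n+a_n(X_n)\big]<\infty.$$

*Proof.* Take $\theta=1$. By (11), Lemma 4.3, and (6),
$$\sum_{2^j\le r<2^{j+1}}\mathbb E_{r,z}[1-e^{-\Gamma_r}]\le C\big(2^j\operatorname{Cap}_{2^j}(a_{2^j})+\psi(2^j)\big).$$
This is summable in $j$ by (7). In particular,
$$\mathbb P_{s,z}(\Omega^c)\le\sum_{r\ge s}\mathbb P_{r,z}(\tau_r=\infty)\to0.$$
Also $\sum_{r:X_r=z}(1-e^{-\Gamma_r})$ has finite expectation. On $\Omega$ all weights are finite, so their sum is a.s. finite. Hence $\sum_k\omega_k(X_{k+1})<\infty$ a.s. on $\Omega$, and (A1) completes the proof. □

**Proof of Theorem 2.1.** For (i), apply Lemma 4.4 with $a_n=0$, and then Kronecker's lemma. Since $\inf_{V'}f>0$, convergence of the average cost implies $\mathcal F_n(z)\to1$. Connectedness and (A3) give $\mathbb P(X_s=z)>0$ for all large $s$, so $\mathbb P(\Omega)>0$.

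For (ii), let $E$ be the event that the average cost tends to zero, and suppose that $\alpha=\mathbb P(E)>0$. We must prove (W). The idea is that heavy excursions have summable probabilities, while light ones account for only a small fraction of the capacity.

Use basic killing. Fix $\varepsilon=2^{-i}\le\delta/2$, to be chosen in terms of $\alpha$, $K$, and $\delta$ only. Call an excursion *heavy* if its weight exceeds $\varepsilon$, and *light* otherwise.

*Step 1: choice of starting times.* On $E$ we have $\mathcal F_n(z)\to1$, so $\tau_r\le2r$ eventually. By (A1), it follows that $\Gamma_r\le(K/r)\sum_{k\le2r}f(X_k)\to0$ along the visits to $z$. Choose $s_0$ such that
$$E'=E\cap\{\text{no heavy excursion starts at or after }s_0\}$$
has probability at least $\alpha/2$. On $E$, the event
$$G_j=\Big\{\sum_{2^{j-1}\le k<2^{j+1}}\kappa_k(X_{k+1})\le\delta/4\Big\}$$
holds for all large $j$. Also, on $E$, the fraction of $[2^{j-1},2^j)$ spent at $z$ tends to 1. By bounded convergence and averaging, for every large $j$ there is a deterministic $s_j\in[2^{j-1},2^j)$ with
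$$\mathbb P\big(E'\cap G_j\cap\{X_{s_j}=z\}\big)\ge\alpha/4. \tag{12}$$

Put $t_j=2^{j+1}$ and
$$\Lambda_j=\mathbb P_{s_j,z}\big(\text{a heavy excursion starts in }[s_j,t_j)\big).$$
Consider the event that $X_{s_j}=z$ and no heavy excursion starts in $[s_0,s_j)$. It is determined by the path up to $s_j$, and by (12) it has probability at least $\alpha/4$. So the first heavy excursion from $s_0$ onward starts in $[s_j,t_j)$ with probability at least $\alpha\Lambda_j/4$. Each time belongs to at most two of these intervals. Therefore
$$\sum_j\Lambda_j\le8/\alpha. \tag{13}$$

*Step 2: lower bound.* Start the particle from $z$ at time $s_j$. By (12) and the Markov property, with probability at least $\alpha/4$ we have
$$\sum_{s_j\le k<t_j}\kappa_k(X_{k+1})\le\delta/4.$$
Such a path spends at least half of $[2^j,t_j)$ at $z$, because each other time in this interval contributes at least $\delta/t_j$. It survives to $t_j$ with conditional probability at least $e^{-1}$. Hence $\sum_{2^j\le k<t_j}p_k\ge c\alpha2^j$, and by Cauchy–Schwarz $\sum_{2^j\le k<t_j}p_k^2\ge c\alpha^22^j$.

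For these $k$ we have $1-e^{-\kappa_k}\ge\delta/(2t_j)$ on $V'$. Lemma 4.2, with (5) and (6), gives
$$c\alpha^2\psi(2^{j+1})\le1-p_{t_j}. \tag{14}$$

*Step 3: upper bound.* Suppose that the particle is not alive at $z$ at time $t_j$. Then a heavy excursion has started, or the particle was killed during a light excursion, or a light excursion is unfinished. Thus
$$1-p_{t_j}\le\Lambda_j+\sum_{s_j\le r<t_j}\mathbb E_{r,z}[\Gamma_r;\Gamma_r\le\varepsilon]+\sum_{s_j\le r<t_j}\mathbb P_{r,z}(\Gamma_r\le\varepsilon,\ \tau_r>t_j). \tag{15}$$

For $\Gamma\le\varepsilon$ we have $\Gamma\le2\varepsilon(1-e^{-\Gamma/\varepsilon})$. Moreover, $\Gamma_r/\varepsilon$ is the weight for the killing with $\theta=1/\varepsilon$ and $a_k=0$. Apply (11) and Lemma 4.3 to that killing. The first sum in (15) is then at most
$$C\Psi_{s_j}(\varepsilon t_j)\le C\Psi_{s_j}(2^{j-i})\le C\varepsilon^\delta\psi(2^{j-i}).$$
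The last inequality is (5), used between the times $2^{j-i}$ and $s_j$.

An excursion with $\tau_r>t_j$ has weight at least $\delta(t_j-r)/t_j$. So only times $r\ge s':=\lceil(1-\varepsilon/\delta)t_j\rceil\ge2^j$ contribute to the second sum. By Lemma 4.3 for basic killing and (5), that sum is at most
$$M(s',t_j)\le C\Psi_{s'}(\varepsilon t_j/\delta)\le C\varepsilon^\delta\psi(2^{j-i}).$$

*Step 4: summation.* Combining these bounds with (14), for all large $j$,
$$\psi(2^{j+1})\le C\alpha^{-2}\big(\Lambda_j+\varepsilon^\delta\psi(2^{j-i})\big).$$
The constant $C$ does not depend on $\varepsilon$. Choose $\varepsilon$ so that $C\alpha^{-2}\varepsilon^\delta\le1/2$. Summing from a large $j_0$ to $J$ and using (13), we get
$$\sum_{j=j_0}^J\psi(2^{j+1})\le C'+\frac12\sum_{j=j_0}^J\psi(2^{j+1}),$$
with $C'<\infty$ independent of $J$. This proves (W).

For bounded $f$, the events $E$ and $\{\mathcal F_n(z)\to1\}$ coincide. The final assertion of the theorem follows because $E\subseteq\Omega$. □

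**Proof of Theorem 2.2.** If the capacity series in (1) converges, apply Lemma 4.4.

Conversely, suppose that $\Omega\cap\{\sum_na_n(X_n)<\infty\}$ has positive probability, and take $\omega_k=\kappa_k+a_{k+1}$. By (A1) and Lemma 4.4 applied to the zero sequence, $\sum_k\omega_k(X_{k+1})<\infty$ a.s. on this event. So, for some $s$, a particle started from $z$ at time $s$ survives forever with a probability $\alpha>0$.

Almost every surviving path has $\sum_k\kappa_k(X_{k+1})<\infty$, and hence $\mathcal F_n(z)\to1$. It follows that
$$\sum_{2^j\le k<2^{j+1}}p_k^2\ge\alpha^22^{j-1}$$
for all large $j$. In this range of $k$ we have $1-e^{-\omega_k}\ge a_{2^{j+1}}/2$. Lemma 4.2, with (5) and (6), now gives $\sum_j2^j\operatorname{Cap}_{2^j}(a_{2^j})<\infty$. By (7), this proves (1).

For a sequence $x_n\in\{0,1\}$, summation by parts gives
$$\limsup_n\frac{\log(1+x_1+\dots+x_n)}{\log n}=\inf\Big\{\gamma\ge0:\sum_nn^{-\gamma}x_n<\infty\Big\}.$$
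Formula (2) follows by applying (1) to $a_n=n^{-\gamma}1_A$ for rational $\gamma\ge0$. □

For Theorem 2.3 we need two moments of the number of visits to a vertex. Fix $v\in V'$ and $\eta\in(0,1]$. From now on, constants may also depend on $v$, $\eta$, and the process.

**Lemma 4.5.** *Let $(1+\eta)s\le t\le2s$. Start from $z$ at time $s$, with basic killing. Let $Y$ be the number of times in $[s,t)$ at which the particle is alive at $v$. Put $\Sigma=\sum_{s\le k<t}\pi_k(v)$ and $\xi=R_t(v)/s$. Then*
$$0\le1-\frac{\mathbb EY}{\Sigma}\le C\big(\psi(s)+\sqrt{\psi(s)\xi}\big),\qquad\frac{\mathbb EY^2}{\Sigma^2}\le1+C\xi.$$

*Proof.* Sums run over $[s,t)$. By (A1), $s\pi_s(v)\le C\Sigma$. We have $\mathbb EY=\sum_k\pi_k(v)\rho_k(v)$ and
$$0\le1-\rho_k(v)\le(1-p_k)+\sqrt{KR_t(v)D_k(\rho_k)}.$$
Lemmas 4.2 and 4.3 give $1-p_k\le C\psi(s)$ and $\sum_kD_k(\rho_k)\le C\psi(s)$. The first assertion follows by Cauchy–Schwarz.

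For the second, consider pairs of times $k\le l$ at which the particle is alive at $v$. The probability of such a pair with an intervening visit to $z$ is at most $\pi_k(v)\pi_l(v)$. This follows from Lemma 1.1 and the Markov property at the first such visit. Using Lemma 1.1 for the remaining pairs as well, we obtain $\mathbb EY^2\le\Sigma^2+2G$, where
$$G=\sum_{k\le l}\pi_k(v)\,\mathbb P_{k,v}\big(\text{alive at }v\text{ at time }l,\text{ with no visit to }z\text{ in }[k,l]\big).$$
We can write $G=\sum_l\pi_l(v)\phi_l(v)$, with
$$\phi_s=1_{\{v\}},\qquad\phi_{l+1}=1_{V'}P_l^*\phi_l+1_{\{v\}}.$$
These functions satisfy $\|\phi_s\|_s^2=\pi_s(v)\phi_s(v)$ and
$$\|\phi_{l+1}\|_{l+1}^2\le\|P_l^*\phi_l\|_l^2+2\pi_{l+1}(v)\phi_{l+1}(v).$$
Hence $\sum_l(\|\phi_l\|_l^2-\|P_l^*\phi_l\|_l^2)\le2G$, and (9) gives $\sum_lD_l(\phi_l)\le KG$.

Since $\phi_l(z)=0$, we have $\phi_l(v)^2\le KR_t(v)D_l(\phi_l)$. Therefore
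$$G^2\le s\,\pi_s(v)^2\sum_l\phi_l(v)^2\le K^2s\,\pi_s(v)^2R_t(v)\,G.$$
It follows that $G\le C\Sigma^2\xi$. □

**Proof of Theorem 2.3.** Testing with a multiple of $1_{\{v\}}$ gives
$$R_n(v)\ge1/\pi_n(v). \tag{16}$$
So $f(v)<1$ in case (i), and $f(v)\le1$ in case (ii).

Starting from $n_0$, define $n_{i+1}=\lceil(1+\eta)n_i\rceil$. Each dyadic interval contains boundedly many $n_i$, so (W) gives $\sum_i\psi(n_i)<\infty$. The probability that $X$ visits $z$ in $[n_i,n_{i+1})$ but $X_{n_{i+1}}\ne z$ is at most $M(n_i,n_{i+1})\le C\psi(n_i)$. By Theorem 2.1, a.s. on $\Omega$ every late interval contains a visit to $z$. The Borel–Cantelli lemma therefore gives
$$X_{n_i}=z\quad\text{for all large }i,\text{ a.s. on }\Omega. \tag{17}$$

Let $N_i$ be the number of visits to $v$ in $[n_i,n_{i+1})$. Let $Y_i,\Sigma_i,\xi_i$ be the quantities of Lemma 4.5 for this interval. Under $\mathbb P_{n_i,z}$ we have $Y_i\le N_i$. By Lemma 4.3, they differ with probability at most $C\psi(n_i)$.

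*(i)* Lemma 4.5 gives $\mathbb E_{n_i,z}(Y_i/\Sigma_i-1)^2\le C(\psi(n_i)+\xi_i)$. Hence, for $0<\varepsilon<1$,
$$\mathbb P\big(X_{n_i}=z,\ |N_i/\Sigma_i-1|>\varepsilon\big)\le C\varepsilon^{-2}\big(\psi(n_i)+\xi_i\big).$$
By (5), $\xi_i\le C\sum_{n_{i+1}\le k<n_{i+2}}R_k(v)/k^2$, so these probabilities are summable. With (17), this shows that $N_i\sim\Sigma_i$ a.s. on $\Omega$. Since
$$\sum_{k\le n}\pi_k(v)\sim\frac{m(v)}{1-f(v)}n^{1-f(v)}\to\infty,$$
the asserted equivalence holds along the times $n_i-1$.

The number of visits is nondecreasing in time. So the ratio of $\mathcal F_n(v)$ to its asserted equivalent has all its limit points in $[(1+\eta)^{-1},1+\eta]$. Let $\eta\to0$ along a sequence.

*(ii)* Take $\eta=1$, so that $n_i=2^in_0$ and $\Sigma_i\asymp n_i^{1-f(v)}$. Markov's inequality gives
$$\mathbb P(X_{n_i}=z,\ N_i>i^2\Sigma_i)\le i^{-2}+C\psi(n_i).$$
By Borel–Cantelli and (17), $n\mathcal F_n(v)=O(n^{1-f(v)}\log^3n)$ a.s. on $\Omega$.

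For the lower bound, note that $\xi_i$ is bounded and $\psi(n_i)\to0$. Lemma 4.5 and the Paley–Zygmund inequality give $\mathbb P_{n_i,z}(N_i\ge\Sigma_i/4)\ge c$ for large $i$, with $0<c<1$. By the Markov property, for fixed $L$ and large $j$,
$$\mathbb P\big(X_{n_i}=z\text{ and }N_i<\Sigma_i/4\text{ for all }j-\lceil L\log j\rceil\le i<j\big)\le(1-c)^{L\log j}.$$
Choose $L$ so that this is summable. By (17), a.s. on $\Omega$, for every large $j$ some index $i$ in this range has $N_i\ge\Sigma_i/4$. For $n_j\le n<n_{j+1}$, this gives
$$n\mathcal F_n(v)\ge c\,n^{1-f(v)}j^{-L},$$
which proves (ii).

*(iii)* By Theorem 2.2 with $a_n=1_{\{v\}}$, and by (W), it suffices to show that
$$\frac1{4R_n(v)}\le\operatorname{Cap}_n(1_{\{v\}})\le\frac1{R_n(v)}+\operatorname{Cap}_n(1/n).$$
Let $g(z)=1$. If $g(v)\le1/2$, then $D_n(g)\ge1/(4R_n(v))$. Otherwise $\pi_n(v)g(v)^2\ge1/(4R_n(v))$ by (16). This proves the left inequality.

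For the right inequality, take finitely supported $g,g'$ with $0\le g\le1$, $g(z)=1$, and $g'(z)-g'(v)=1$. The function $g''=\min\{g,[g'-g'(v)]_+\}$ is finitely supported, equals 1 at $z$, and vanishes at $v$. It satisfies $D_n(g'')\le D_n(g)+D_n(g')$. Take the infimum over $g$ and $g'$. □

## 5. Final remarks

On an infinite graph, convergence involves two separate questions: whether the chain finds the minimizer, and whether it keeps it. Condition (H) is the first. For regular processes, (W) answers the second. In the finite and confining settings of §§3.2 and 3.3, (W) is automatic, which explains why heights suffice there.

We have not reduced (H) to an analytic condition for general landscapes. Theorems 3.1 and 3.2 do so in two settings. For unbounded $f$, the necessity of (W) is proved for convergence of the average cost. We make no such claim for the weaker statement $\mathcal F_n(z)\to1$.

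Our hypotheses also do not contain those of [12] in full. That paper permits arbitrary $o(1)$ relative errors in the transition probabilities, vanishing holding probabilities, and several global minimizers. We assume regularity in time, uniform laziness, and a single minimizer whose cost is separated from the rest. The separation is used essentially, since it supplies the factor $\varepsilon^\delta$ in Step 3 of the proof of Theorem 2.1. We leave open the right test when other costs accumulate at the minimum.
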